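# Limits of Compiling Coherence Updates for Planning beyond DL-Lite

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with *DL-Lite* ontologies under coherence update semantics compiles into PDDL because the updates can be computed in stratified Datalog¬. It has been proposed to extend this approach to acyclic roles, functional roles with subroles, and simple Datalog rules. For each extension, we exhibit a fixed TBox for which no stratified Datalog¬ program over unordered data performs all compatible updates consistently while keeping the facts that every minimal change keeps. For rules, and for $\mathcal{EL}$, even the first-order rules of PDDL are too weak. For acyclic roles, polynomially many first-order rules suffice. For the rule and $\mathcal{EL}$ TBoxes, every sound compilation that leaves the initial state unchanged needs $\Omega(n)$ steps for some one-step tasks with $n$ objects, and this bound is tight. The lower bounds need no complexity assumptions. They use updates of unbounded size, as produced by quantified effects.

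## 1 Introduction

When planning states are interpreted with respect to an ontology, an action can have implicit effects. Borgwardt, Nhu, and Röger (2025) handle them by the *coherence update semantics* of De Giacomo et al. (2021). They compile the resulting tasks, called *ceKABs*, into PDDL, keeping the initial state and doubling the plan length.

They conjecture that their results carry over to other logics, provided that a suitable update semantics can be written in stratified Datalog¬. Their candidates include roles with an irreflexive transitive closure, functional roles with subroles, and rules such as $\mathsf{on\_block}(x,y)\leftarrow\mathsf{on}(x,y)\wedge\mathsf{Block}(y)$. We ask whether such a semantics exists.

**Example 1.** Let $\mathsf{on}$ be acyclic, and consider the state $\{\mathsf{on}(a,b),\mathsf{on}(c,d)\}$. Inserting $\mathsf{on}(b,c)$ and $\mathsf{on}(d,a)$ closes a cycle. A semantics may reasonably drop either old fact, or both.

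Now suppose that the update also inserts $\mathsf{on}(b,a)$. Then $\mathsf{on}(a,b)$ must go, and there is no reason left to drop $\mathsf{on}(c,d)$, although it lies on a cycle.

We call the facts that survive every minimal change the *core*. Our main lower bound asks only that a semantics performs the update consistently and keeps the core. It need not achieve minimal change, and it may resolve real conflicts in any way. The table shows whether rules can compute such a semantics when no order on the objects is available (Theorems 1 and 2).

| Ontology language | Stratified Datalog¬ | Stratified FO-rules |
|---|---|---|
| *DL-Lite* with acyclic roles | no | yes, of polynomial size |
| *DL-Lite* with functional roles that have subroles | no | open |
| *DL-Lite* with rules $P(x,y)\leftarrow Q(x,y)\wedge A(y)$ | no | no |
| $\mathcal{EL}$ | no | no |

Each "no" holds for one fixed TBox and updates of unbounded size. Thus, if a suitable semantics must keep the core, the hypothesis of the conjecture fails for three of the extensions proposed with it. Theorem 3 shows that a few auxiliary actions do not help, as long as the compilation leaves the initial state unchanged.

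### 1.1 Closely Related Work

Keeping exactly the core is the WIDTIO approach, studied for *DL-Lite* by Lenzerini and Savo (2011). Keeping at least the core is the core-retainment postulate of belief change (see Hansson 1994). Rosati (2011) showed that reasoning with the intersection of all repairs is intractable in $\mathcal{EL}_\bot$. Such hardness results exclude one semantics at a time. They cannot give our results, since a greedy procedure keeps the core and runs in polynomial time.

Borgwardt, Nhu, and Röger (2026) give a prioritized semantics for Horn *DL-Lite* in stratified Datalog¬. It treats each axiom separately and can drop core facts. For example, under $A\sqcap B\sqsubseteq C$ with $A$ ranked lowest, deleting $B(o)$ and $C(o)$ also removes $A(o)$. For our TBoxes, such losses are unavoidable. Borgwardt et al. (2022) prove conditional non-compilability results that rest on the cost of query answering. Our TBoxes are fixed, and their instance queries are Datalog-rewritable.

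Kolaitis (1991) separated stratified Datalog¬ from fixed-point logic using game trees, and Grundke and Röger (2026) drew the consequences for PDDL. We borrow the idea of trees that cost one stratum per level. We also use extension axioms (Fagin 1976; Kolaitis and Vardi 1992) and the simulation of Horn axioms by functional roles (Artale et al. 2009). The new ingredient is a family of instances on which *all* core-preserving semantics must give different answers, although rules cannot tell the instances apart.

## 2 Preliminaries

*DL-Lite* means $\textit{DL-Lite}_{core}^{(\mathcal{HF})}$ under the standard name assumption. In this logic, functional roles have no subroles. We write $cl_{\mathcal T}(\mathcal A)$ for the set of assertions entailed by a TBox $\mathcal T$ and an ABox $\mathcal A$. Two ABoxes are *equivalent* if these sets coincide.

### 2.1 Updates

An update $\mathcal U$ consists of sets $A^+$ and $A^-$ of assertions to insert and to delete. Let $\mathcal A$ be consistent with $\mathcal T$. A set $S\subseteq cl_{\mathcal T}(\mathcal A)$ is *safe* if $S\cup A^+$ is consistent with $\mathcal T$ and entails no member of $A^-$. The update is *compatible* if $\emptyset$ is safe. In that case, the *core* is the intersection of all maximal safe sets.

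**Definition 1.** An ABox $\mathcal A'$ is an *admissible outcome* of a compatible update if, with respect to $\mathcal T$,

- **(C1)** it is consistent and entails all of $A^+$ and no member of $A^-$;
- **(C2)** it entails the core; and
- **(C3)** it is equivalent to $S\cup A^+$ for some $S\subseteq cl_{\mathcal T}(\mathcal A)$.

In *DL-Lite* there is only one maximal safe set (De Giacomo et al. 2021), so the admissible outcomes are exactly the results of the coherence update. We recognize core facts as follows.

$(\ast)$ If $Z\subseteq cl_{\mathcal T}(\mathcal A)$ and $S\setminus Z$ is unsafe for every unsafe $S$, then $Z$ is contained in the core.

Indeed, adding such a $Z$ to a maximal safe set leaves it safe.

The dataset $D_{\mathcal U,\mathcal A}$ consists of $\mathcal A$, a fact $p^+(\vec c)$ for each $p(\vec c)\in A^+$, and a fact $p^-(\vec c)$ for each $p(\vec c)\in A^-$. A rule set *computes* the ABox obtained from $\mathcal A$ by executing the facts $\mathit{ins\_p}(\vec c)$ and $\mathit{del\_p}(\vec c)$ that it derives from $D_{\mathcal U,\mathcal A}$.

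### 2.2 Rules and Games

The body of a Datalog¬ rule is a conjunction of literals. The body of an *FO-rule*, as used for derived predicates in PDDL, is any first-order formula. All rule sets are stratified. They may use constants and equality, but have no built-in order. Variables range over all objects.

In the *$k$-pebble game* on two datasets, there are $k$ pairs of pebbles. In each move, Spoiler lifts a pair and places one of its pebbles on an object of either dataset. Duplicator places the other pebble in the other dataset. She must keep the correspondence a partial isomorphism, where constants always correspond to themselves.

A *phase* is a maximal sequence of consecutive moves by Spoiler in the same dataset. We write $D\equiv^k_r D'$ if Duplicator wins when Spoiler has at most $r$ phases, where $r$ may be $\infty$. This relation persists if we add the same disjoint dataset to both sides and declare its objects constants. The next lemma is standard (cf. Kolaitis 1991; Kolaitis and Vardi 1992).

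**Lemma 1.** *Let $\mathcal R$ have at most $k$ variables per rule. It derives the same nullary facts from $D$ and $D'$ if*

1. *$\mathcal R$ is a Datalog¬ program with $r$ strata and $D\equiv^k_rD'$, or*
2. *$\mathcal R$ is a set of FO-rules and $D\equiv^k_\infty D'$.*

*Proof.* (1) We show by induction on $s$ that Spoiler wins in $s$ phases once two corresponding tuples disagree on a predicate of stratum $s$. Input predicates have stratum 0, and for them he has already won.

Suppose that $p(\vec a)$ is derived in $D$ but $p(\vec b)$ is not derived in $D'$. Keeping $\vec a$ covered, Spoiler pebbles the rule instance that first derives $p(\vec a)$. Unless Duplicator has lost, her answers give a rule instance with head $p(\vec b)$, so one of its body literals fails in $D'$. If this is a positive atom of stratum $s$, its counterpart was derived earlier in $D$, and Spoiler continues in the same phase. This happens only finitely often. Otherwise, the induction hypothesis applies.

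(2) If all of Duplicator's winning positions preserve some relations, they also preserve every $k$-variable formula over those relations. By induction, they preserve every stage of the evaluation of $\mathcal R$. ∎

## 3 Updates beyond DL-Lite

### 3.1 Four TBoxes

Our first TBox expresses that $\mathsf{on}$ is acyclic:
$$\mathcal T_{acy}=\{\mathsf{on}\sqsubseteq\mathsf{above},\ \ \mathsf{above}\text{ is transitive},\ \ \mathsf{above}\text{ is irreflexive}\}.$$

The other three evaluate monotone circuits. Each wire has a type $E\in\{\mathsf{True},\mathsf{Left},\mathsf{Right}\}$. Given a set $S$ of input nodes, the *true* nodes form the least set that contains

- the nodes in $S$,
- every node with a $\mathsf{True}$-wire from a true node (OR gates), and
- every node with both a $\mathsf{Left}$-wire and a $\mathsf{Right}$-wire from true nodes (AND gates).

For $\mathcal T_{EL}$ and $\mathcal T_{rule}$, an $E$-wire from $x$ to $y$ is the assertion $W_E(y,x)$. The TBox $\mathcal T_{EL}$ consists of
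$$\exists W_{\mathsf{True}}.\mathsf{True}\sqsubseteq\mathsf{True},\qquad \exists W_{\mathsf{Left}}.\mathsf{True}\sqcap\exists W_{\mathsf{Right}}.\mathsf{True}\sqsubseteq\mathsf{True}.$$
The TBox $\mathcal T_{rule}$ consists of the following, for all types $E$:
$$V_E(y,x)\leftarrow W_E(y,x)\wedge\mathsf{True}(x),\qquad \exists V_E\sqsubseteq E,$$
$$V_{\mathsf{Left}}\sqsubseteq P^-,\qquad Q(x,y)\leftarrow P(x,y)\wedge\mathsf{Right}(y),\qquad \exists Q^-\sqsubseteq\mathsf{True}.$$

For $\mathcal T_{fun}$, the wires leaving a node must carry distinct numbers $j\in\{1,2,3\}$. An $E$-wire from $x$ to $y$ with number $j$ is the assertion $W_{E,j}(x,y)$. The axioms are, for all $E$ and $j$,
$$\mathsf{True}\sqsubseteq\exists V_{E,j},\quad V_{E,j}\sqsubseteq W_{E,j},\quad \mathsf{funct}\,W_{E,j},\quad \exists V_{E,j}^-\sqsubseteq E,$$
$$\mathsf{Left}\sqsubseteq\exists P_1,\quad \mathsf{Right}\sqsubseteq\exists P_2,\quad P_1\sqsubseteq F,\quad P_2\sqsubseteq F,\quad \mathsf{funct}\,F,$$
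$$\exists P_1^-\sqsubseteq\exists P_3,\quad P_2^-\sqsubseteq H,\quad P_3\sqsubseteq H,\quad \mathsf{funct}\,H,\quad \exists P_3^-\sqsubseteq\mathsf{True}.$$

**Lemma 2.** *For each of these three TBoxes, the wires together with $\{\mathsf{True}(x)\mid x\in S\}$ are consistent, and they entail $\mathsf{True}(y)$ iff $y$ is true. If there are no wires, no further assertions are entailed.*

*Proof.* For $\mathcal T_{EL}$ and $\mathcal T_{rule}$, this can be read off the least model.

For $\mathcal T_{fun}$, the first line of axioms forces the target of an $E$-wire from a $\mathsf{True}$ node into $E$. If $x$ is in $\mathsf{Left}$ and $\mathsf{Right}$, then its $P_1$- and $P_2$-successors are the same element $x'$. Since $H$ is functional, the $P_3$-successor of $x'$ is $x$, so $x$ is in $\mathsf{True}$. Hence $\mathsf{True}(y)$ is entailed for all true $y$.

For the remaining claims, we build a model. Let $\mathsf{True}$ consist of the true nodes and a new element $\omega$. Give each of these elements the $W_{E,j}$-successor $\omega$ if it has none. Let $V_{E,j}$ consist of the $W_{E,j}$-edges that start in $\mathsf{True}$. Let $\mathsf{Left}$ and $\mathsf{Right}$ consist of the targets of the respective $V$-edges. Their intersection lies in $\mathsf{True}$.

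For each $x$ in $\mathsf{Left}\cup\mathsf{Right}$, add a new element $x'$ and the edge $F(x,x')$. If $x\in\mathsf{Right}$, add $P_2(x,x')$ and $H(x',x)$. Otherwise, add $H(x',\omega)$. If $x\in\mathsf{Left}$, add $P_1(x,x')$ and put the $H$-edge of $x'$ into $P_3$. All axioms hold. Without wires, the only facts about the original nodes alone are $\mathsf{True}(x)$ for $x\in S$. ∎

**Definition 2.** A *scenario* consists of a consistent ABox $\mathcal A$, a compatible update $\mathcal U$, and a *target* assertion $\gamma$ that $\mathcal A$ does not entail. It is

- *positive* if $Z\cup A^+$ entails $\gamma$ for some $Z\subseteq\mathcal A$ contained in the core;
- *negative* if $S\cup A^+$ entails $\gamma$ for no safe $S$.

We identify a scenario with the dataset $D_{\mathcal U,\mathcal A}\cup\{\mathsf{target}(\vec c)\}$, where $\vec c$ are the arguments of $\gamma$.

A circuit with some *alarm* gates and a *goal* gate $g$ gives a scenario. The ABox asserts $\mathsf{True}$ for the inputs. The update inserts all wires and deletes $\mathsf{True}$ for the alarms. The target is $\mathsf{True}(g)$. By Lemma 2, the safe sets are the sets of inputs that make no alarm true.

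### 3.2 Stratified Datalog¬

Fix $k\ge2$. A *cell* is a word $thic$ of four letters from $\{0,\dots,k\}$, called its *track*, *hole*, *pigeon*, and *copy*. An *address* is a sequence of at most $r$ cells. The addresses form a tree, whose leaves have exactly $r$ cells.

We colour each address *open* or *blocked*. The child $w\,thic$ of $w$ is open iff $c=0$ and

- $h=i$, in case $w$ is open and $t=0$;
- $h\neq0$, in all other cases.

Let $Y_r$ be the tree with an open root and $N_r$ the tree with a blocked root. The subtree at a child of the root is a copy of $Y_{r-1}$ or $N_{r-1}$.

Let $S$ be a set of open leaves. A leaf is *active* if it is in $S$. An inner address is *active* if, in some track, it has an active child for every pigeon. The set $S$ has a *clash* at $w$ if two active children of $w$ have the same track and hole but different pigeons. Let $Z$ be the set of leaves all of whose cells have the form $0ii0$.

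**Lemma 3.**

1. *If a blocked address $w$ is active, then $S$ has a clash at or below $w$.*
2. *In $Y_r$, the leaves in $Z$ are open and make the root active. If $S$ has a clash, then so does $S\setminus Z$.*

*Proof.* (1) A blocked leaf is never active. An active inner address $w$ has $k+1$ active children in one track with distinct pigeons. If one of them is blocked, we use induction. Otherwise, their holes lie in $\{1,\dots,k\}$, and two holes coincide.

(2) The first claim follows from the definitions. For the second, take a clash at a deepest possible address $w$, between children $wx$ and $wy$. By (1), both children are open. Suppose that one of them is a prefix of a leaf in $Z$. Then $w$ is open and both children lie in track 0. So their holes equal their pigeons, which is impossible in a clash. Hence neither subtree meets $Z$, and the clash persists in $S\setminus Z$. ∎

We now view leaves as words of $4r$ letters.

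**Lemma 4.** *In the $k$-pebble game with $r$ phases on the leaves of $Y_r$ and $N_r$, Duplicator can preserve the colour of each leaf, its sequence of pigeons, and the length of the longest common prefix of any two leaves.*

*Proof.* We use induction on $r$. For $r=0$ there are no moves.

Let $r>0$. Call a cell *occupied* if it is the first cell of a pebbled leaf. Duplicator maintains a bijection between the occupied cells of the two trees that preserves pigeons and lengths of common prefixes.

Suppose that Spoiler, having lifted a pair, moves into an unoccupied cell $thic$. Duplicator picks a partner $t'h'ic'$ as follows.

- If an occupied cell starts with $t$, its partner determines $t'$. Otherwise she takes an unused track.
- If an occupied cell starts with $th$, its partner determines $h'$. Otherwise she takes an unused hole.
- She takes $c'$ so that the resulting cell is unoccupied.

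At most $k-1$ cells are occupied on each side, so all free choices can be made in $\{1,\dots,k\}$.

In the first phase she does so, with one exception: she takes $c'=0$ if Spoiler's cell is open. All her cells in this phase then have nonzero track and hole. In either tree, such a cell is open iff its copy is 0. Hence cells matched in the first phase have the same colour. The choice $c'=0$ is available: if $t'h'i0$ were occupied, its partner would be an open cell starting with $thi$, and thus Spoiler's unoccupied cell itself.

Below each matched pair of cells, she plays a separate game for as long as the pair is occupied. If the colours agree, the subtrees are identical and she copies Spoiler's moves. Otherwise, the pair was matched after the first phase. The separate game then has at most $r-1$ phases, and she uses the induction hypothesis. ∎

**Lemma 5.** *For $\mathcal T_{acy}$ and $\mathcal T_{fun}$, and all $k\ge2$ and $r\ge1$, there are a positive scenario $D^+$ and a negative scenario $D^-$ with $D^+\equiv^k_rD^-$. For fixed $k$, they have $2^{O(r)}$ objects.*

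*Proof.* We encode $Y_r$ as $D^+$ and $N_r$ as $D^-$.

*Encoding for $\mathcal T_{acy}$.* Each address $w$ has objects $\mathit{in}_w$ and $\mathit{out}_w$. The ABox contains $\mathsf{on}(\mathit{in}_w,\mathit{out}_w)$ for every open leaf $w$. Its closure adds only the corresponding $\mathsf{above}$-facts. For every inner address $w$, the update inserts the following $\mathsf{on}$-edges:

- $\mathit{in}_w\to\mathit{in}_{wx}$, if $x$ has pigeon 0;
- $\mathit{out}_{wx}\to\mathit{out}_w$, if $x$ has pigeon $k$;
- $\mathit{out}_{wx}\to\mathit{in}_{wy}$, if $x$ and $y$ have the same track and the pigeon of $y$ is one greater than that of $x$;
- $\mathit{out}_{wx}\to\mathit{in}_{wy}$, if $x$ and $y$ have the same track and hole but different pigeons.

The target is $\mathsf{above}(\mathit{in}_\varepsilon,\mathit{out}_\varepsilon)$, where $\varepsilon$ is the root.

A subset of the closure determines the set $S$ of leaves whose edges it contains. Let $G_w$ be the graph formed by these edges and the inserted ones on the objects at or below $w$. By induction, $G_w$ has a path from $\mathit{in}_w$ to $\mathit{out}_w$ whenever $w$ is active. Hence a clash yields a cycle.

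Conversely, let $S$ have no clash. We show by induction that $G_w$ is acyclic and has such a path only if $w$ is active. This is clear for leaves. For inner $w$, consider such a path, or a cycle not contained in a single $G_{wx}$. It crosses each $G_{wx}$ that it meets from $\mathit{in}_{wx}$ to $\mathit{out}_{wx}$, so all these children are active. As there is no clash, every edge between them stays in one track and raises the pigeon by one. This excludes a cycle, and a path makes $w$ active.

*Encoding for $\mathcal T_{fun}$.* Each leaf $w$ has a node $\mathit{act}(w)$, which is an input if $w$ is open and a gate without incoming wires otherwise. For each inner address $w$, we add the gates
$$\begin{aligned}
\mathit{occ}(wthi)&=\textstyle\bigvee_c\mathit{act}(wthic), &\mathit{some}(wt,i)&=\textstyle\bigvee_h\mathit{occ}(wthi),\\
\mathit{all}(wt,i)&=\mathit{all}(wt,i-1)\wedge\mathit{some}(wt,i), &\mathit{act}(w)&=\textstyle\bigvee_t\mathit{all}(wt,k),\\
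\mathit{seen}(wth,i)&=\mathit{seen}(wth,i-1)\vee\mathit{occ}(wthi), &\mathit{alarm}(wth,i)&=\mathit{seen}(wth,i-1)\wedge\mathit{occ}(wthi).
\end{aligned}$$
For $i=0$ there is no alarm, and $\mathit{all}$ and $\mathit{seen}$ are OR gates of their second argument alone. Wires into $\mathit{seen}$-gates get number 2, wires into alarms get number 3, and all others get number 1. The wires leaving any node then have distinct numbers. The goal gate is $\mathit{act}(\varepsilon)$. By induction, $\mathit{act}(w)$ is true iff $w$ is active, and some alarm is true iff there is a clash.

*Correctness.* In both encodings, a set is safe iff its leaves have no clash. An active root implies that the target is entailed, and for safe sets the converse holds. Thus $D^-$ is negative by Lemma 3(1). By Lemma 3(2) and $(\ast)$, the scenario $D^+$ is positive.

Every object is a prefix $u$ of a leaf together with a tag, such as "$\mathit{in}$" or "$\mathit{seen},i$". Whether a fact or an equality holds of some objects depends only on

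- their tags, and the lengths and pigeons of their words,
- the lengths of the common prefixes of their words, and
- the colours of those words that are leaves.

When Spoiler picks an object with word $u$, Duplicator extends $u$ to a leaf and obtains an answer from Lemma 4. She plays the prefix of that answer of length $|u|$, with the same tag. This wins the game. ∎

### 3.3 First-Order Rules

For the other two TBoxes, the number of phases need not be bounded.

**Lemma 6.** *For $\mathcal T_{rule}$ and $\mathcal T_{EL}$, and all $k\ge2$, there are a positive scenario $D^+$ and a negative scenario $D^-$ with $D^+\equiv^k_\infty D^-$.*

*Proof.* We use pigeons $1,\dots,3k$ and put $m=\binom{3k}2$.

*Tests.* Let $q\in\{2k,3k\}$. A *$q$-label* is a set $\{(i,h),(i',h')\}$ with pigeons $i\ne i'$ and holes $h\neq h'$ from $\{1,\dots,q\}$. A *$q$-test* $\lambda$ gives each input a $q$-label or the value $\bot$. Its circuit is
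$$\bigwedge_i\ \bigvee_{h\le q}\ \bigwedge_{i'\ne i}\ \bigvee\big\{x\ \big|\ \lambda(x)=\{(i,h),(i',h')\}\text{ for some }h'\big\}.$$
Conjunctions are chains of binary gates in the order of the pigeons. Each gate is thus indexed by at most one hole. A set of inputs *passes* $\lambda$ if it makes this circuit true.

The $m$ labels $\{(i,i),(i',i')\}$ suffice to pass a $3k$-test. In contrast, passing a $2k$-test takes at least $m+k$ labelled inputs. To see this, fix for each pigeon a hole that witnesses its disjunction. Each pair of pigeons needs an input with a label on that pair. A pair that shares its hole needs two such inputs, since the holes in a label differ. With $3k$ pigeons and $2k$ holes, at least $k$ pairs share a hole.

*Choice of tests.* Take groups $X_1,\dots,X_m$ of $M$ inputs each, with union $X$. Let $Z=\{z_1,\dots,z_m\}$ consist of further inputs, where $z_j$ counts as a member of group $j$. We choose two families of $M$ tests each:

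- a family $\Gamma_3$ of $3k$-tests, each equal to $\bot$ on $Z$;
- a family $\Gamma_2$ of $2k$-tests, each labelling at most $k$ members of $Z$.

We require the following, where a prescribed value may be $\bot$ or any label of the appropriate kind.

- **(E1)** For any $j$, any at most $k$ tests, and any prescribed values, at least $k$ inputs in $X_j$ receive these values.
- **(E2)** For any at most $m$ inputs in $X$ and any prescribed values, at least $k$ tests in $\Gamma_3$ assign these values.
- **(E3)** For any at most $k$ inputs in $X\cup Z$ and any prescribed values, at least $k$ tests in $\Gamma_2$ assign these values.

Choose all tests independently and uniformly among those allowed. The number of requirements is polynomial in $M$. Each asks for $k$ successes in $M$ independent trials, whose success probability is bounded below by a positive constant depending only on $k$. By the union bound, all requirements hold for some choice once $M$ is large.

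*The scenarios.* The scenario $D^-$ has the inputs $X$ and the tests $\Gamma_3$. The scenario $D^+$ has the inputs $X\cup Z$ and the tests $\Gamma_3\cup\Gamma_2$. Different tests have disjoint gates, and their outputs are the alarms. The goal gate is the conjunction, over $j=1,\dots,m$, of the disjunction of group $j$.

By (E2), any $m$ inputs from $X$ pass a test in $\Gamma_3$. The goal needs $m$ inputs, so $D^-$ is negative.

In $D^+$, let $S$ be unsafe. If $S$ passes a test in $\Gamma_3$, then $S\setminus Z$ passes the same test. If it passes a test in $\Gamma_2$, it has $m+k$ labelled inputs, at least $m$ of which lie in $X$. In both cases $S\setminus Z$ is unsafe. By $(\ast)$, $Z$ lies in the core. Since $Z$ makes the goal true, $D^+$ is positive.

*The game.* Duplicator copies moves on the gates of the goal circuit. She maintains a group-preserving bijection between the pebbled inputs, and a bijection between the tests that contain pebbled gates.

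For each matched pair $(\lambda,\lambda')$ of tests, she also maintains an injective partial map $\pi$ from the holes of $\lambda$ to those of $\lambda'$. Its domain consists of the holes that occur in pebbled gates of $\lambda$ or in $\lambda$-labels of pebbled inputs. Matched gates have the same indices up to $\pi$, and matched inputs $x,x'$ satisfy $\lambda'(x')=\pi(\lambda(x))$, where $\pi(\bot)=\bot$. These conditions give a partial isomorphism.

After a pair of pebbles is lifted, each $\pi$ involves at most $2k-2$ holes. It can therefore be extended, in either direction, to two more holes. There are three kinds of new move.

- *An input.* She extends each $\pi$ to the holes of its label. By (E1), there is an unpebbled input in $X$ with the required group and values.
- *A gate of a matched test.* She extends $\pi$ if necessary and plays the corresponding gate.
- *A gate of an unmatched test.* The gate and the labels of the pebbled inputs involve at most $2k-1$ holes. She maps them injectively into $\{1,\dots,2k\}$. She then finds an unmatched test with the required values, by (E2) if she plays in $D^-$ and by (E3) if she plays in $D^+$, and plays its corresponding gate. ∎

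We can now prove the main lower bound. It does not even require (C3).

**Theorem 1.** *For $\mathcal T_{acy}$ and for $\mathcal T_{fun}$, no stratified Datalog¬ program computes an ABox satisfying (C1) and (C2) for all consistent ABoxes and compatible updates. For $\mathcal T_{rule}$ and for $\mathcal T_{EL}$, no stratified set of FO-rules does so.*

*Proof.* For all four TBoxes, the assertions entailed by a consistent ABox can be computed in Datalog. For $\mathcal T_{fun}$, this is a case of the Datalog-rewritability of Horn-$\mathcal{SHIQ}$ (Eiter et al. 2012). The other TBoxes are themselves Datalog programs, apart from the irreflexivity constraint.

Suppose that a rule set as in the theorem exists. Add strata that compute the updated ABox $\mathcal A'$, then the set $S$ of members of $\mathcal A$ entailed by $\mathcal A'$, and finally a fact $\mathit{ok}()$ iff $S\cup A^+$ entails the target. By (C1), $S$ is safe, so $\mathit{ok}()$ is not derived in any negative scenario. By (C2), it is derived in every positive scenario.

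Apply Lemma 5 or 6 to the numbers of variables and strata of the extended rule set, choosing objects different from its constants. The two resulting scenarios contradict Lemma 1. ∎

### 3.4 An Upper Bound for Acyclic Roles

For $\mathcal T_{acy}$, Theorem 1 does not extend to FO-rules. An *acyclic extension* of a *DL-Lite* TBox $\mathcal T_0$ adds axioms $Q_j\sqsubseteq R_j$ and declares each $R_j$ transitive and irreflexive. Here the $Q_j$ are basic roles, and the $R_j$ are distinct role names that occur neither in $\mathcal T_0$ nor in the roles $Q_i$. ABoxes and updates may use the $R_j$.

**Theorem 2.** *Given an acyclic extension $\mathcal T$, one can construct in polynomial time a stratified set of FO-rules that detects incompatible updates and computes an admissible outcome for all consistent ABoxes and compatible updates.*

*Proof.* Let $\mathcal T_1$ extend $\mathcal T_0$ by all $Q_j\sqsubseteq R_j$ and $R_j\sqsubseteq\neg R_j^-$. This is a *DL-Lite* TBox entailed by $\mathcal T$. We use the following standard facts about it (Calvanese et al. 2007; Artale et al. 2009).

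- An inconsistent ABox has an inconsistent subset of at most two assertions.
- Every assertion entailed by a consistent ABox is entailed by one of its members.
- Both relationships have non-recursive Datalog¬ definitions, constructible in polynomial time.
- The canonical model of a consistent ABox consists of the individuals, with their entailed edges, and trees attached to them.

For an ABox $\mathcal B$ consistent with $\mathcal T_1$, let $G_j(\mathcal B)$ be the graph of the $R_j$-assertions entailed under $\mathcal T_1$. In the canonical model, $R_j$ is asymmetric. So its simple cycles, and its simple paths between individuals, avoid the trees. Replacing $R_j$ by its transitive closure affects no axiom of $\mathcal T_0$. Hence $\mathcal B$ is consistent with $\mathcal T$ iff all $G_j(\mathcal B)$ are acyclic. In that case, $cl_{\mathcal T}(\mathcal B)$ adds just the transitive closures of these graphs to $cl_{\mathcal T_1}(\mathcal B)$. Closure and compatibility are therefore definable in Datalog¬.

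*The operator.* Let $S_0$ consist of those $\alpha\in cl_{\mathcal T}(\mathcal A)$ that, under $\mathcal T_1$, are consistent with $A^+$ and entail no member of $A^-$. Start with $S=S_0$. While $S$ is unsafe, discard all members of all unsafe subsets of $S$ of minimum size. Then output $S\cup A^+$.

Every discarded assertion $\alpha$, including those outside $S_0$, belongs to a minimal unsafe set $K$. A maximal safe set extending $K\setminus\{\alpha\}$ omits $\alpha$. Thus the core is kept, and the output is admissible.

*Definability.* Call a nonempty walk in $G_j$ from $a$ to $b$ *forbidden* if $a=b$ or $R_j(a,b)\in A^-$. By the facts above, $S\subseteq S_0$ is unsafe iff some $G_j(S\cup A^+)$ has a forbidden walk. Give weight 0 to the edges of $G_j(A^+)$ and weight 1 to all others.

By asymmetry, each assertion yields at most one edge of $G_j$. So an unsafe set of size $n$ gives a forbidden walk without repeated edges and of weight at most $n$. Conversely, take a forbidden walk of weight $n$ and choose an assertion for each edge of weight 1. This gives an unsafe set of size at most $n$. The two minima therefore coincide. Moreover, an assertion is discarded in the current round iff it yields a weight-1 edge on a forbidden walk of minimum weight, taken over all $j$.

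Let $K_n$ contain $(j,a,b,\alpha)$ if $\alpha\in S$ yields a weight-1 edge on a walk in $G_j(S\cup A^+)$ from $a$ to $b$ of weight at most $n$. We can define $K_1$ from reachability along edges of weight 0. We obtain $K_{n+1}$ from $K_n$ by also attaching a walk from $K_1$ at either end. Stop this induction at the first stage that contains a forbidden walk. That stage identifies the assertions to discard.

Both this induction and the outer loop, which accumulates discarded assertions, are inflationary. Represent assertions as tuples, with constants for predicate names and indices $j$. Then a single formula of inflationary fixed-point logic, independent of $\mathcal T$, defines the final set $S$. Its input relations are $S_0$, the edges yielded by each assertion, the edges of weight 0, and the forbidden pairs. These have Datalog¬ definitions constructible in polynomial time.

On finite structures, inflationary and least fixed-point logic are equally expressive (Gurevich and Shelah 1986), and the latter is equivalent to stratified FO-rules (Grundke and Röger 2026). So the formula becomes a fixed rule set. Polynomially many further rules derive the insertions and deletions. ∎

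## 4 Compilation to PDDL

A compilation could spread one update over several actions. We now bound how many it needs.

In a ceKAB, the conditional effects of an action determine an update. The action is applicable if its precondition holds and the update is compatible. An atom $[q]$ in a condition is evaluated by entailment. We let the successor state be any admissible outcome.

An action sequence is a *strong plan* if it is applicable and reaches the goal for all choices of outcomes. It is a *weak plan* if it does so for some choice.

**Definition 3.** A *state-preserving compilation* of a ceKAB domain $\Delta$ and goal $\mathcal G$ consists of a PDDL domain $\Delta'$, a goal $\mathcal G'$, and a finite set $\mathcal O'$ of extra objects. It maps each task $(\Delta,\mathcal O,\mathcal I,\mathcal G)$, with objects $\mathcal O$ and initial state $\mathcal I$, to $(\Delta',\mathcal O\cup\mathcal O',\mathcal I,\mathcal G')$. It is *sound* if the compiled task has a plan only when the original task has a weak plan.

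The compilation of Borgwardt, Nhu, and Röger (2025) is state-preserving. A correct compilation for any semantics with admissible outcomes is sound. We put no bound on the size of $\Delta'$.

For each of our four TBoxes $\mathcal T$, let $\Delta_{\mathcal T}$ have a single action, without parameters or precondition. For every predicate $p$ of $\mathcal T$ and all $\vec x$, it inserts $p(\vec x)$ if $p^+(\vec x)$ holds, and deletes $p(\vec x)$ if $p^-(\vec x)$ holds. The goal $\mathcal G_{\mathcal T}$ is $\forall\vec x.\,\mathsf{target}(\vec x)\to[P(\vec x)]$, where $P$ is $\mathsf{above}$ for $\mathcal T_{acy}$ and $\mathsf{True}$ otherwise.

**Theorem 3.** *Fix a sound state-preserving compilation of $\Delta_{\mathcal T}$ and $\mathcal G_{\mathcal T}$. There are $\epsilon>0$ and tasks with arbitrarily large numbers $n$ of objects that have a strong plan of length 1, but whose compiled tasks have no plan shorter than*

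1. *$\epsilon n$, if $\mathcal T$ is $\mathcal T_{rule}$ or $\mathcal T_{EL}$;*
2. *$\epsilon\log n$, if $\mathcal T$ is $\mathcal T_{acy}$ or $\mathcal T_{fun}$ and $\Delta'$ defines its derived predicates by Datalog¬ rules.*

*Proof.* Let $\Pi$ be a sequence of at most $\ell$ ground actions of $\Delta'$. The statement "$\Pi$ is a plan" can be expressed by a rule set over the initial state. Use one copy of the predicates and rules of $\Delta'$ for each time step. Translate the preconditions, the successor-state formulas, and the goal into non-recursive Datalog¬, with one predicate per subformula.

This rule set has at most $k$ variables per rule and at most $s(\ell+1)$ strata, where $k\ge 2$ and $s\ge1$ depend only on the compilation. Its constants are those of the compilation and the arguments in $\Pi$. In case (2), it is a Datalog¬ program.

Let $a\ge1$ bound the number of parameters of an action of $\Delta'$. Take $D^+$ and $D^-$ from Lemma 6 in case (1), and from Lemma 5 with $r=s(\ell+1)$ in case (2). Let $\mathcal E$ be the task whose initial state consists of $a\ell+1$ disjoint copies of $D^+$, on objects not used by the compilation.

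Safety and the targets are determined by cycles, paths, and gate values, so they can be checked separately in each copy. The facts over $p^+$, $p^-$, and $\mathsf{target}$ do not interact with $\mathcal T$, and hence lie in the core. The single action is therefore a strong plan for $\mathcal E$.

Suppose that the compilation of $\mathcal E$ has a plan $\Pi$ of length at most $\ell$. Some copy of $D^+$ contains no argument of $\Pi$. Replace that copy by $D^-$, obtaining a task $\mathcal E'$. Declare all objects outside the copy constants. By Lemma 1, $\Pi$ also solves the compilation of $\mathcal E'$.

However, $\mathcal E'$ has no weak plan. The target of $D^-$ is not entailed initially. By (C1) and (C3), it is not entailed after one step either. Any further step requests the same update, for which the closure of the current state is already safe, so the state stays the same up to equivalence. This contradicts soundness.

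Finally, $\mathcal E$ has $n>\ell$ objects, with $n=O(\ell)$ in case (1) and $n=2^{O(\ell)}$ in case (2). ∎

In particular, under these restrictions the length of compiled plans is not bounded by any function of the original plan length. For $\mathcal T_{acy}$, the restriction to Datalog¬ is necessary, since the rules of Theorem 2 let one PDDL action perform the update. The linear bound in case (1) is optimal, as we show next.

**Proposition 1.** *Let $\Delta$ be a ceKAB domain whose TBox has polynomial data complexity for consistency and for entailment of unions of conjunctive queries. For every goal, there is a sound state-preserving compilation with Datalog¬ rules that turns each strong plan of length $\ell$ into a plan of length $n+\ell$, where $n$ is the number of objects.*

*Proof.* An auxiliary action picks an unpicked object and places it after all objects picked so far. The other actions and the goal require that all objects have been picked. After $n$ steps, the state thus contains a linear order.

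This order induces an order on assertions. Scanning the closure greedily yields a maximal safe set, and hence an admissible outcome, in polynomial time. On ordered data, stratified Datalog¬ expresses every polynomial-time query (see Abiteboul, Hull, and Vianu 1995). Derived predicates can therefore define the goal and, for each action and its parameters, applicability and the successor state.

Each original action becomes one action that copies this successor into the state. Every strong plan works for these outcomes, and every compiled plan yields a weak plan. ∎

The proposition applies to all four TBoxes. Its proof also shows why Theorem 3 must restrict the translation of the initial state. A compilation that supplies an order can skip the first $n$ steps, although its outcomes then depend on that order.

## 5 Discussion and Conclusion

Acyclic roles, functional roles with subroles, and rules of the form $P(x,y)\leftarrow Q(x,y)\wedge A(y)$ each take coherence updates outside stratified Datalog¬, however conflicts are resolved. A semantics for these languages that is written in Datalog¬ must sometimes discard facts that every minimal change keeps, unless it uses additional information such as an order on the objects. For acyclic roles, FO-rules offer a way out. For rules and for $\mathcal{EL}$ they do not, and a state-preserving compilation needs linearly many auxiliary steps in the worst case.

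Our lower bounds use large updates, and $\mathcal T_{rule}$ is recursive. They leave room for updates of bounded size and for non-recursive rules, and they do not address nominals. It remains open whether FO-rules suffice for functional roles with subroles, whether counting helps for $\mathcal{EL}$, and whether the logarithmic bound in Theorem 3 can be raised.
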